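# Shrinkage Formulas for Spike Deconvolution on the Circle: Admissible Kernels and the Order of the Best Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ehler showed that one application of a $q$-dependent shrinkage rule minimizes a well-posed least squares functional with an $\ell_q$-penalty up to a constant factor, provided that the frames satisfy a boundedness condition. We determine how far this extends to an ill-posed problem, the deconvolution of spikes at arbitrary positions on the circle. The kernel is square integrable, and its Fourier coefficients are nonzero and nonincreasing in modulus.

We admit arbitrary countable analysis and synthesis systems. As in the well-posed case, we require one constant for all rules between soft- and hard-shrinkage. For $0<q<1$, such a formula exists if and only if the kernel has finite order, which is a two-sided power condition on its Fourier coefficients. In particular, there is none for the Gaussian kernel. For $q=0$, there is none for any kernel.

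For each kernel of finite order and $0<q\le1$, the best constant is of order $1/(q\log(2/q))$. An explicit multiscale system attains this order.

## 1 Introduction

Deconvolution of point sources asks for the positions and amplitudes of a few spikes, given a blurred and noisy signal. A common model minimizes a residual plus an $\ell_q$-penalty on the amplitudes, see [1, 8] for the convex case $q=1$. Exponents $q<1$ promote sparsity more strongly, but they make the problem nonconvex.

Some variational problems can be solved up to a constant factor by shrinking the coefficients of a fixed expansion once. For Besov penalties this goes back to [2]. Ehler [9] proved it for redundant frames, nonconvex penalties, and a large class of shrinkage rules, under a boundedness condition on the frames. His operator must have a bounded pseudo inverse. For the ill-posed problem of resolving sharp peaks, he proposes an iteration and leaves its quality open.

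Shrinkage is known to be effective for ill-posed problems when the penalized system diagonalizes the operator, exactly or in the sense of frames, cf. [7, 10, 13]. Spikes do not have this property, since the images of two nearby spikes are almost equal. The closest results known to us for a nondiagonal penalty concern total variation. Haar thresholding minimizes the planar $(L_2,BV)$ functional up to a constant factor [4], and related weak-type estimates hold in all dimensions [3]. These results treat $q=1$ and particular systems.

In this paper, we decide which convolution kernels with a monotone, nonvanishing spectrum admit a shrinkage formula for $0<q<1$. We also determine the order of the best constant as a function of $q$. For kernels of finite order, a closed formula exists although the problem is ill-posed. For all other kernels, no choice of systems and thresholds works.

The lower bounds need no frame bounds, localization, or translation invariance of the systems. They do use that the constant is valid for all rules between soft- and hard-shrinkage, as it is in [9]. For Riesz bases, the necessity of finite order already follows from hard-shrinkage alone.

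Several of our tools have earlier models. The explicit system is a redundant variant of interpolating wavelets [6]. Its analysis uses a stopping time of Calderón–Zygmund type, a standard source of near-minimizers [4, 11]. Splitting coefficients into dyadic bands is familiar from quasi-greedy bases [5]. Lemma 7.1 follows Turán's power sum method [14] and uses polynomials with a prescribed zero, cf. [12].

Sections 2 and 3 describe the problem and the class of formulas, and Section 4 states the results. Section 5 contains the construction. Section 6 proves the lower bounds for small $q$, and Section 7 proves that finite order is necessary. Section 8 lists what remains open.

## 2 Variational Problems and Kernels

### 2.1 Spike Deconvolution

Let $\mathbb T=\mathbb R/\mathbb Z$, $e_k(t)=e^{2\pi ikt}$, and $\hat\mu(k)=\int e_{-k}\,d\mu$. Measures are real and finite. For $0\le q<1$, put
$$P_q(\mu)=\sum_{t\in\mathbb T}|\mu(\{t\})|^q\qquad(0^0=0)$$
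if $\mu$ is a purely atomic measure, and $P_q(\mu)=\infty$ otherwise. Let $P_1$ be the total variation, taken to be infinite on objects that are not measures. Each $P_q$ is subadditive. For $q>0$ we write $|\mu|_q=P_q(\mu)^{1/q}$, so that $|\mu|_1\le|\mu|_q$.

Given a real kernel $\kappa\in L_2(\mathbb T)$, real data $f\in L_2(\mathbb T)$, and $\alpha>0$, we consider
$$\inf_\mu\big(\|f-\kappa*\mu\|_{L_2}^2+\alpha P_q(\mu)\big).\tag{2.1}$$
The weight $w(k)=|\hat\kappa(k)|^2$ is even and summable. **We assume throughout that $w$ is positive and nonincreasing in $|k|$.**

Let $\mathcal H$ be the real Hilbert space of formal Fourier series $h$ with $\hat h(-k)=\overline{\hat h(k)}$ and
$$\|h\|^2=\sum_{k\in\mathbb Z}w(k)|\hat h(k)|^2<\infty .$$
It contains all measures, and the span of the Dirac measures $\delta_t$ is dense. Convolution with $\kappa$ maps $\mathcal H$ isometrically onto $L_2(\mathbb T)$, so we may write $f=\kappa*h$.

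Dividing $h$ and $\mu$ by $\alpha^{1/(2-q)}$ reduces (2.1) to $\alpha=1$. We therefore study
$$\mathcal J_q(h,\mu)=\|h-\mu\|^2+P_q(\mu),\qquad K(h)=\inf_\mu\mathcal J_q(h,\mu).$$
The same rescaling shows that multiplying $w$ by a constant has no effect on approximation factors. The function $K$ is upper semicontinuous and positive for $h\ne0$. It satisfies
$$K(h)\le\min\big(\|h\|^2,P_q(h)\big),\qquad K(\lambda h)\le\lambda^qK(h)\quad(0<\lambda\le1).\tag{2.2}$$

### 2.2 Kernels of Finite Order

We say that $w$, or $\kappa$, has *finite order* if there are $D\ge1$ and $1<s_0\le s_1<\infty$ such that
$$D^{-1}\Big(\frac mk\Big)^{s_1}\le\frac{w(k)}{w(m)}\le D\Big(\frac mk\Big)^{s_0}\qquad\text{for all }1\le m\le k.\tag{2.3}$$
We may and do take $s_0\le2$.

The weights $(1+k^2)^{-s}$ with $s>1/2$ have finite order. So does the kernel $e^{-t}/(1-e^{-1})$ on $[0,1)$. For this kernel, $\mu(\{t\})$ is the jump of $\kappa*\mu$ at $t$. Thus (2.1) is a periodic analogue of total variation denoising for $q=1$ and of the Potts problem for $q=0$.

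The periodized Gaussian and Poisson kernels violate the left inequality in (2.3). The weight $w(k)=(2+|k|)^{-1}\log^{-2}(2+|k|)$ violates the right one.

## 3 Shrinkage Rules and Shrinkage Systems

For $0<q\le1$, the real shrinkage rules of [9] with exponent $1/q$ are the functions $\varrho$ satisfying
$$|x-\varrho(x,a)|\le C_1\min(|x|,a),\qquad |\varrho(x,a)|\le C_2|x|\,|x/a|^{1/q}\ \text{ for }|x|\le C_3a.\tag{3.1}$$
Here we may assume $0<C_3\le1$. Let $\mathcal R$ be the class of *rules between soft- and hard-shrinkage*,
$$\varrho(x,a)=\big(x-\theta(x,a)\,a\operatorname{sign}x\big)\mathbf 1_{\{|x|>a\}},$$
where $\theta$ is any function with values in $[0,1]$. These rules satisfy (3.1) for every $q$, with $C_1=C_2=C_3=1$.

A *shrinkage system* is a sequence $(u_n,\beta_n,\alpha_n)$, where $u_n$ is a bounded linear functional on $\mathcal H$, $\beta_n\in\mathcal H$, and $\alpha_n>0$. We require the pairs $(u_n,\alpha_n)$ to be distinct, so that terms with the same pair are written as one term. The associated formula is
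$$S_\varrho h=\sum_n\varrho\big(v_n,\alpha_n|v_n|^{q-1}\big)\beta_n,\qquad v_n=u_n(h),\tag{3.2}$$
where terms with $v_n=0$ vanish. The $v_n$ are arbitrary bounded linear measurements of the data $f$.

The system is *$C$-admissible* if, for all $\varrho\in\mathcal R$ and $h\in\mathcal H$, the series (3.2) converges in $\mathcal H$ and
$$\mathcal J_q(h,S_\varrho h)\le C\,K(h).$$
Let $C_q(w)$ be the infimum of all $C$ for which a $C$-admissible system exists, with $\inf\emptyset=\infty$. The system may depend on $q$ and $w$ in any way. Clearly $C_q(w)\ge1$.

This is the type of conclusion obtained in [9, Section 4]. The formula there has the form (3.2), and its constant depends on the rule only through the constants in (3.1).

## 4 Main Results

The first result identifies the kernels for which a formula exists.

**Theorem 4.1.** *Let $w$ be positive, even, summable, and nonincreasing in $|k|$. For $0<q<1$, we have $C_q(w)<\infty$ if and only if $w$ has finite order. Moreover, $C_0(w)=\infty$ for every such $w$.*

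The second gives the order of the best constant.

**Theorem 4.2.** *Suppose in addition that $w$ has finite order. Then there are $c,c'>0$, depending only on $w$, such that*
$$\frac{c}{q\log(2/q)}\le C_q(w)\le\frac{c'}{q\log(2/q)}\qquad\text{for all }0<q\le1.$$

We derive both theorems from three propositions. The first is the construction.

**Proposition 4.3.** *Let $w$ have finite order, and fix an integer $r\ge(s_1+1)/2$. For each integer $b\ge2$ there is a shrinkage system with the following property. For all $0<q\le1$, all rules satisfying (3.1), and all $h\in\mathcal H$, the series (3.2) converges and*
$$\mathcal J_q(h,S_\varrho h)\le c\Big(b^{2r+1}+\frac1{q\log b}\Big)K(h).$$
*The constant $c$ depends only on $w,r,C_1,C_2,C_3$.*

The second is the matching lower bound.

**Proposition 4.4.** *We have $C_0(w)=\infty$. If $w$ has finite order, there are $c,q_0>0$, depending on $w$, such that $C_q(w)\ge c/(q\log(1/q))$ for $0<q<q_0$.*

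The third concerns the tails $\Omega(m)=\sum_{k\ge m}w(k)$.

**Proposition 4.5.** *Let $0<q<1$ and $C_q(w)<\infty$. Then:*

*(a) There is $D_0$ such that $\Omega(m)\le D_0\,\Omega(2m)$ for all $m\ge1$.*

*(b) There is an integer $A\ge2$ such that $\Omega(Am)\le\Omega(m)/2$ for all $m\ge1$.*

*Proof of Theorems 4.1 and 4.2.* Take $b=\max(2,\lfloor q^{-1/(4r+2)}\rfloor)$ in Proposition 4.3. Then $b^{2r+1}=O(q^{-1/2})$, and $\log b$ is comparable to $\log(2/q)$. This gives the upper bound in Theorem 4.2 and the sufficiency in Theorem 4.1. Proposition 4.4 and $C_q(w)\ge1$ give the lower bound and the case $q=0$.

Now let $C_q(w)<\infty$ for some $0<q<1$. Proposition 4.5 and monotonicity give
$$\Omega(m)\le2\big(\Omega(m)-\Omega(Am)\big)\le2Am\,w(m),\qquad m\,w(m)\le2\Omega(\lceil m/2\rceil)\le2D_0\Omega(m).$$
Hence $w(m)$ is comparable to $\Omega(m)/m$. Iterating (a) and (b) yields (2.3) with $s_0=1+\log2/\log A$ and $s_1=\max(s_0,1+\log_2D_0)$. ∎

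## 5 Explicit Shrinkage Systems

This section proves Proposition 4.3. The constants in $\lesssim$ may depend on $w,r,C_1,C_2,C_3$, but not on $b$ or $q$. Put $\omega(m)=m\,w(m)$. By (2.3),
$$\omega(k)\le D(m/k)^{s_0-1}\omega(m)\qquad(1\le m\le k).\tag{5.1}$$

### 5.1 Construction

Fix a nonnegative $\chi\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\chi(t-l)=1$. Let $\ell_0,\dots,\ell_{r-1}$ be the Lagrange polynomials for the nodes $0,\dots,r-1$. For $t\in\mathbb R$ and $j\ge0$, define
$$\pi_{j,l}(t)=\sum_{i=0}^{r-1}\ell_i(b^jt-l)\,\delta_{(l+i)b^{-j}},\qquad V_j(t)=\sum_{l\in\mathbb Z}\chi(b^jt-l)\,\pi_{j,l}(t).$$
Positions of spikes are taken modulo $1$.

Then $V_j$ is $1$-periodic and $V_0(t)=\delta_0$. The measure $V_j(t)$ has at most $2r$ atoms, all in $b^{-j}\mathbb Z$, and its total variation is at most a constant $c_0$. The error formula for Lagrange interpolation gives
$$|\widehat{V_j(t)}(k)-e_{-k}(t)|\lesssim\min(1,|k|b^{-j})^r.$$
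Together with (2.3), this implies
$$\|V_j(t)-\delta_t\|^2\lesssim\omega(b^j).\tag{5.2}$$

Level $0$ of the system has one index, with $u_n=1$ and $\beta_n=\delta_0$. Level $j\ge1$ has the indices $n=(j,l,l',i)$ with integers $0\le l<b^j$, $|l'-l/b|<2$, and $0\le i<r$. For such $n$, let $u_n$ be the periodization of
$$t\mapsto\chi(b^jt-l)\,\chi(b^{j-1}t-l')\,\ell_i(b^jt-l),$$
and let
$$\beta_n=\delta_x-\pi_{j-1,l'}(x),\qquad x=(l+i)b^{-j}.$$
We write $|n|$ for the level of $n$ and put $u_n(h)=\sum_k\hat h(k)\hat u_n(-k)$. For a measure $h$, this is $\int u_n\,dh$. Finally, set
$$\sigma_j=b^{2r+1}\omega(b^j),\qquad \alpha_n=1/\sigma_{|n|},\qquad \tau_j=\sigma_j^{-1/(2-q)},$$
so that $\sigma_j\tau_j^2=\tau_j^q$. Merging any repeated pairs $(u_n,\alpha_n)$ does not change (3.2).

Each $\beta_n$ has at most $r+1$ atoms of bounded size, so $P_q(\beta_n)\lesssim1$. On each level, the functions $u_n$ are uniformly bounded and their supports have bounded overlap.

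Since $\pi_{j-1,l'}(t)$ is a polynomial of degree less than $r$ in $t$, we have
$$\pi_{j-1,l'}(t)=\sum_i\ell_i(b^jt-l)\,\pi_{j-1,l'}\big((l+i)b^{-j}\big).$$
Subtract this from $\pi_{j,l}(t)$, multiply by $\chi(b^jt-l)\chi(b^{j-1}t-l')$, and sum over $l,l'\in\mathbb Z$. With $V_{-1}=0$, we obtain
$$\sum_{|n|=j}u_n(t)\beta_n=V_j(t)-V_{j-1}(t).\tag{5.3}$$

**Lemma 5.1.** *For all $h\in\mathcal H$ and all real sequences $(a_n)$ with $\sum\sigma_{|n|}a_n^2<\infty$,*
$$\sum_n\sigma_{|n|}u_n(h)^2\lesssim b^{2r+1}\|h\|^2,\qquad\Big\|\sum_na_n\beta_n\Big\|^2\lesssim\sum_n\sigma_{|n|}a_n^2,\qquad h=\sum_nu_n(h)\beta_n .$$

*Proof.* We may assume that $(a_n)$ is finitely supported. Put $E_j=\sum_{|n|=j}a_n^2$ and $f_j=\sum_{|n|=j}a_nu_n$. Estimating $f_j$ and $f_j^{(r)}$ in $L_2$ gives
$$\sum_k(1+|k|b^{-j})^{2r}|\hat f_j(k)|^2\lesssim b^{-j}E_j.$$
By (2.3) and $2r\ge s_1+1$, we have $\sum_jw(b^j)(1+|k|b^{-j})^{-2r}\lesssim w(k)$. The Cauchy–Schwarz inequality in $j$ therefore yields
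$$\sum_k\frac1{w(k)}\Big|\sum_j\hat f_j(k)\Big|^2\lesssim\sum_j\frac{E_j}{\omega(b^j)}.$$
By duality, this is the first estimate.

Now let $|n|=j\ge1$. Before reduction modulo $1$, the measure $\beta_n$ lies on $O(b)$ consecutive points of $b^{-j}\mathbb Z$ and annihilates polynomials of degree less than $r$. Summing it $r$ times shows that it is the $r$-th difference of a measure on the same points with total variation $O(b^r)$. Each grid point is used by $O(b)$ indices. Hence $\nu_j=\sum_{|n|=j}a_n\beta_n$ satisfies
$$\hat\nu_j(k)=\big(1-e_{-k}(b^{-j})\big)^r\hat\gamma_j(k),\qquad\sum_{k\bmod b^j}|\hat\gamma_j(k)|^2\lesssim b^jb^{2r+1}E_j,$$
with a $b^j$-periodic sequence $\hat\gamma_j$. In particular, $\hat\nu_j(0)=0$.

Put $\varepsilon=(s_0-1)/2$ and $\phi_j(k)=\max(|k|b^{-j},b^j/|k|)^\varepsilon$ for $k\ne0$. By (2.3),
$$w(k)\phi_j(k)\min(1,|k|b^{-j})^{2r}\lesssim w(b^j)\min(1,b^j/|k|)^{1+\varepsilon}.$$
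Summing over residue classes gives $\sum_{k\ne0}w(k)\phi_j(k)|\hat\nu_j(k)|^2\lesssim\sigma_jE_j$. Since $\sum_j1/\phi_j(k)\lesssim1$, the Cauchy–Schwarz inequality proves the second estimate. Level $0$ is covered by $\|\delta_0\|^2\lesssim\sigma_0$.

The operator $h\mapsto\sum u_n(h)\beta_n$ is thus bounded. By (5.2) and (5.3) it fixes every $\delta_t$, so it is the identity. ∎

### 5.2 Comparison with an Arbitrary Measure

*Proof of Proposition 4.3.* Let $v_n=u_n(h)$ and $a_n=\varrho(v_n,\alpha_n|v_n|^{q-1})$. We first note that
$$|v_n-a_n|\lesssim\min(|v_n|,\tau_{|n|}),\qquad|a_n|^q\lesssim\sigma_{|n|}v_n^2.\tag{5.4}$$
The first estimate follows from the first condition in (3.1). For $|v_n|^{2-q}\le C_3\alpha_n$, the second follows from the second condition. Otherwise it follows from $|a_n|\le(1+C_1)|v_n|$. By Lemma 5.1, the series (3.2) converges.

Fix $\mu$ with $P_q(\mu)<\infty$. Consider the intervals $I=[lb^{-j},(l+1)b^{-j})\subset[0,1)$, and let $j(I)=j$. Call $I$ *heavy* if $|\mu|(I')>\tau_{j(I')}$ for every such interval $I'\supseteq I$, and *light* otherwise. Since $\tau_j\to\infty$, only finitely many intervals are heavy. For disjoint intervals we have
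$$\sum_I|\mu|(I)^q\le P_q(\mu).\tag{5.5}$$
Let $U_j$ be the union of the heavy intervals of level $j$, and split
$$v_n=z_n+y_n,\qquad z_n=\int_{U_{|n|}}u_n\,d\mu .$$
The sequence $z$ is supported on the set $\Gamma$ of indices $n$ for which the support of $u_n$ meets $U_{|n|}$. We need three estimates.

First, the sets $U_j$ decrease. For $t\in U_0$, let $j(t)$ be the last level with $t\in U_j$. By (5.3),
$$\mu':=\sum_nz_n\beta_n=\int_{U_0}V_{j(t)}(t)\,d\mu(t),\qquad\text{so}\qquad P_q(\mu')\lesssim P_q(\mu).\tag{5.6}$$

Second, (5.1) gives $\tau_i^q\le Db^{-(s_0-1)(j-i)q/2}\tau_j^q$ for $i\le j$. Each heavy interval accounts for $O(1)$ indices of $\Gamma$ and contains a minimal heavy interval. The minimal heavy intervals are disjoint and satisfy $\tau_{j(I)}<|\mu|(I)$. Summing the geometric series over their ancestors and using (5.5), we obtain
$$\sum_{n\in\Gamma}\tau_{|n|}^q\lesssim\Big(1+\frac1{q\log b}\Big)P_q(\mu).\tag{5.7}$$

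Third, write $y_n=u_n(h-\mu)+y_n'$ with $y_n'=\int_{\mathbb T\setminus U_{|n|}}u_n\,d\mu$. Bounded overlap gives
$$\sum_{|n|=j}(y_n')^2\lesssim\sum_{I\text{ light},\ j(I)=j}|\mu|(I)^2.$$
The maximal light intervals are disjoint and satisfy $|\mu|(I)\le\tau_{j(I)}$. Moreover, $\sum_{j\ge i}\sigma_j\lesssim\sigma_i$. Therefore
$$\sum_n\sigma_{|n|}(y_n')^2\lesssim\sum_{I\text{ maximal light}}\sigma_{j(I)}|\mu|(I)^2\le\sum_{I\text{ maximal light}}|\mu|(I)^q\le P_q(\mu).$$
With Lemma 5.1, this yields
$$\sum_n\sigma_{|n|}y_n^2\lesssim b^{2r+1}\|h-\mu\|^2+P_q(\mu).\tag{5.8}$$

Let $X$ be the sum of the left-hand sides of (5.7) and (5.8). Since $v_n=y_n$ outside $\Gamma$, Lemma 5.1 and (5.4) give
$$\|h-S_\varrho h\|^2\lesssim\sum_n\sigma_{|n|}(v_n-a_n)^2\lesssim X.$$
Outside $\Gamma$ we have $|a_n-z_n|^q=|a_n|^q\lesssim\sigma_{|n|}y_n^2$. On $\Gamma$,
$$|a_n-z_n|^q\lesssim\tau_{|n|}^q+|y_n|^q\le2\tau_{|n|}^q+\sigma_{|n|}y_n^2.$$
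Hence the series in $S_\varrho h=\mu'+\sum(a_n-z_n)\beta_n$ also converges in total variation, and (5.6) gives $P_q(S_\varrho h)\lesssim P_q(\mu)+X$. Insert (5.7) and (5.8), and take the infimum over $\mu$. ∎

**Remark 5.2.** For $\varrho\in\mathcal R$, the output consists of finitely many spikes. Indeed, $a_n\ne0$ implies $\sigma_{|n|}v_n^2>\tau_{|n|}^q$, whereas $\sum\sigma_{|n|}v_n^2$ converges.

## 6 Lower Bounds for Small Exponents

### 6.1 Perturbing the Active Coefficients

Let $0\le q<1$, and fix any $C$-admissible system. We normalize its thresholds to $1$ by dividing $u_n$ and multiplying $\beta_n$ by $\alpha_n^{1/(2-q)}$. From now on, $u_n$ and $\beta_n$ denote the normalized objects. Hard-shrinkage becomes
$$Sh=\sum_{n\in\mathcal A(h)}u_n(h)\beta_n,\qquad\mathcal A(h)=\{n:|u_n(h)|>1\},$$
and satisfies
$$\|h-Sh\|^2+P_q(Sh)\le CK(h).\tag{6.1}$$

For a set $\Lambda$ of indices, let $Z(\Lambda)$ be the set of finite sums $\sum_{n\in\Lambda}c_n\beta_n$ with $|c_n|\le1$. Put $N(z)=\|z\|^2+P_q(z)$, and note that $\sqrt N$ is subadditive.

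**Lemma 6.1.** *For all $h\in\mathcal H$ and $\zeta\in Z(\mathcal A(h))$,*
$$P_q(\zeta)\le8C\,K(h).\tag{6.2}$$
*If $q>0$, there is also a constant $C'$, depending only on $q$ and $C$, such that*
$$N(\zeta)\le C'K(h).\tag{6.3}$$

*Proof.* We first consider a finite sum $\zeta=\sum_{n\in\mathcal A(h)}c_n\beta_n$ with $|c_n|<|u_n(h)|^{q-1}$ and show that
$$P_q(\zeta)\le2CK(h),\qquad\|\zeta\|^2\le4CK(h).\tag{6.4}$$

If $h$ lies outside a certain countable union of closed hyperplanes, the arguments of $\varrho$ in (3.2) are pairwise distinct. This follows from the distinctness of the original pairs $(u_n,\alpha_n)$. For such $h$, we may prescribe values $\theta_n\in[0,1]$ at finitely many active indices and set $\theta=0$ elsewhere. The output is
$$Sh-\sum_n\theta_n|u_n(h)|^{q-1}\operatorname{sign}(u_n(h))\,\beta_n.$$
Thus $\zeta$ is the difference of two outputs, and (6.4) follows from admissibility. These $h$ are dense by Baire's theorem. For fixed $(c_n)$ the conditions on $h$ are open, and $K$ is upper semicontinuous. Hence (6.4) holds for all $h$.

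If $q=0$, apply (6.4) to a small multiple of $\zeta\in Z(\mathcal A(h))$.

If $q>0$, let $G=2^{1/q}$. Write $\zeta=\sum_{l\ge0}\zeta_l$, where $\zeta_l$ contains the indices with $G^l<|u_n(h)|\le G^{l+1}$. Then (6.4) applies to $\zeta_l/G$ and $G^{-l}h$. By (2.2),
$$P_q(\zeta_l)\le4C2^{-l}K(h),\qquad\|\zeta_l\|^2\le4G^2C2^{-l}K(h).$$
Summation over $l$ gives (6.2) and (6.3). ∎

The set $Z(\Lambda)$ is convex. A bound for the nonconvex penalty on this set therefore confines all large spikes to a small common set of positions. Define
$$Y(\Lambda,\varepsilon)=\{y\in\mathbb T:\ |\zeta(\{y\})|>\varepsilon\text{ for some }\zeta\in Z(\Lambda)\}.$$

**Lemma 6.2.** *If $\Lambda=\bigcup_i\mathcal A(h_i)$ is a finite union and $\varepsilon>0$, then*
$$\big(\#Y(\Lambda,\varepsilon)\big)^{1-q}\le16C\varepsilon^{-q}\sum_iK(h_i).$$

*Proof.* By (6.2) and subadditivity, $P_q\le8C\sum_iK(h_i)$ on $Z(\Lambda)$. Take distinct points $y_1,\dots,y_p$ and $\zeta_l\in Z(\Lambda)$ with $|\zeta_l(\{y_l\})|>\varepsilon$. With independent random signs, $\zeta=p^{-1}\sum_l\pm\zeta_l$ belongs to $Z(\Lambda)$. For each $l$, we have $|\zeta(\{y_l\})|>\varepsilon/p$ with probability at least $1/2$. Hence $\mathbb EP_q(\zeta)\ge\frac p2(\varepsilon/p)^q$. ∎

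### 6.2 Counting Spike Positions

As the amplitude of a single spike grows, the formula must locate it more precisely. We show that this repeatedly requires new positions, whose total number is limited by Lemma 6.2.

*Proof of Proposition 4.4.* Let $q=0$ and $t\in\mathbb T$. Let $Y_t$ be the set of atoms of all $\beta_n$ with $u_n(\delta_t)\ne0$. Since $K(H\delta_t)\le1$, Lemma 6.2 with $H\to\infty$ and $\varepsilon\to0$ shows that $Y_t$ is finite.

Each $S(H\delta_t)/H$ lies in the finite-dimensional space spanned by $\{\delta_y:y\in Y_t\}$. By (6.1), these elements converge to $\delta_t$, so $t\in Y_t$. But all the sets $Y_t$ lie in one countable set. This contradiction gives $C_0(w)=\infty$.

Now let $w$ have finite order. Implied constants depend only on $w$, and $q>0$ is sufficiently small in terms of $w$. We may assume $C\le1/q$, since otherwise there is nothing to prove. Put
$$B=\lceil q^{-10/(s_0-1)}\rceil,\qquad J=\Big\lfloor\frac1{q\log B}\Big\rfloor,\qquad M_j=B^{2j},\qquad H_j^2=\frac{q^2}{\omega(M_j)},\qquad\varepsilon=q^8.$$
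By (2.3), we have $1\le H_1\le\dots\le H_J$. Also, $M_j^q$, $H_j^q$, and $\varepsilon^{-q}$ are $O(1)$ for $j\le J$. The sets
$$Y_j(t)=Y(\mathcal A(H_j\delta_t),2\varepsilon),\qquad1\le j\le J,$$
increase with $j$. Since $C^{q/(1-q)}\lesssim1$, Lemma 6.2 gives
$$\#Y_J(t)\lesssim C.\tag{6.5}$$

*Step 1: $Y_j(t)$ contains a point within distance $1/m$ of $t$, where $m=BM_{j-1}$.* Let $\psi$ be the periodization of $\chi(m(\cdot-t))$, so that $0\le\psi\le1=\psi(t)$. By (2.3), $\psi$ defines a functional on $\mathcal H$ whose squared norm is $O(1/\omega(m))$. By (5.1), this is $O(q^{10}/\omega(M_j))$. On the other hand, (6.1) gives
$$\|S(H_j\delta_t)/H_j-\delta_t\|^2\le CH_j^{q-2}\lesssim q^{-3}\omega(M_j).$$
Hence $\psi(S(H_j\delta_t)/H_j)\ge7/8$.

Put $\eta=q^2$. Then $P_q(S(\eta\delta_t)/\eta)\le C\eta^{2-q}\|\delta_t\|^2\lesssim q^2$, so this measure has total variation at most $1/8$. The difference of the two normalized outputs is the series
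$$\sum_{1/H_j<|u_n(\delta_t)|\le1/\eta}u_n(\delta_t)\beta_n.$$
Multiplying a sufficiently long partial sum by $\eta$, we obtain $\zeta\in Z(\mathcal A(H_j\delta_t))$ with $\int\psi\,d\zeta\ge\eta/2$. By (6.2), $P_q(\zeta)\lesssim1/q$. If all atoms of $\zeta$ within distance $1/m$ of $t$ had modulus at most $2\varepsilon$, then
$$q^2/2\le(2\varepsilon)^{1-q}P_q(\zeta)\lesssim q^3,$$
which is false for small $q$.

*Step 2: all $Y_j(t)$, $t\in\mathbb T$, lie in one set $Y_j$ with $\#Y_j\lesssim M_j/q$.* Use the measure $V_j(t)$ of Section 5.1 with $b=B^2$, and let $d=\delta_t-V_j(t)$. Since $V_j(t)$ has total variation at most $c_0$,
$$\mathcal A(H_j\delta_t)\subset\Lambda_j\cup\mathcal A(2H_jd),\qquad\Lambda_j=\bigcup_{l=0}^{M_j-1}\mathcal A(2c_0H_j\delta_{l/M_j}).$$
By (5.2), $K(2H_jd)\lesssim q^2$. Lemma 6.2 shows that $Y(\mathcal A(2H_jd),\varepsilon)$ is empty. Therefore $Y_j(t)\subset Y_j:=Y(\Lambda_j,\varepsilon)$. The same lemma gives $(\#Y_j)^{1-q}\lesssim M_j/q$, and hence $\#Y_j\lesssim M_j/q$.

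*Step 3: choice of $t$.* For $2\le j\le J$, the points within distance $1/(BM_{j-1})$ of $Y_{j-1}$ form a set of measure $O(1/(qB))\le1/2$. Some $t$ lies outside these sets for at least $(J-1)/2$ values of $j$. For each such $j$, Steps 1 and 2 give $Y_j(t)\ne Y_{j-1}(t)$. Thus $\#Y_J(t)\ge(J-1)/2$, and (6.5) yields
$$C\gtrsim J\gtrsim\frac1{q\log(1/q)}.\qquad∎$$

## 7 Kernels Without a Shrinkage Formula

We now prove Proposition 4.5. Fix $0<q<1$ and an admissible system. We use only (6.1) and (6.3), and implied constants may depend on $q,C,C'$.

Fix an even $\varphi\in C_c^\infty(-1,1)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-1/2,1/2]$. By Poisson summation, $F_m=\sum_k\varphi(k/m)e_k$ satisfies
$$|F_m(t)|\lesssim m(1+m|t|)^{-4/q}\qquad(|t|\le1/2).\tag{7.1}$$
For a real trigonometric polynomial $g$, let
$$\Sigma_Mg=\frac1M\sum_{i\bmod M}g(i/M)\,\delta_{i/M}.$$
The $k$-th Fourier coefficient of $\Sigma_Mg$ is $\sum_{l\equiv k\ (\mathrm{mod}\ M)}\hat g(l)$.

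### 7.1 Rapid Decay

A measure with small penalty is controlled, slightly beyond a cutoff, by its frequencies below the cutoff.

**Lemma 7.1.** *Let $p\ge2$, $k$, and $d$ be integers, and let $P_q(z)<\infty$. Then*
$$|\hat z(k)|\le e^3\Big(p^{1-1/q}|z|_q+\sum_{l=1}^{p^3}|\hat z(k-ld)|\Big).$$

*Proof.* Put $\gamma=1-1/p$. On the unit circle, the function
$$\frac{1-x}{1-\gamma x}=1-(1-\gamma)\sum_{l\ge1}\gamma^{l-1}x^l$$
has modulus at most $2/(1+\gamma)\le1+1/p$. Replacing $x^l$ by $x^{\min(l,p^2)}$ changes it by at most $2\gamma^{p^2}\le2/p$. We obtain a polynomial $Q$ of degree $p^2$ with $Q(0)=1$, $Q(1)=0$, and $|Q|\le1+3/p$ on the circle.

Let $y_1,\dots,y_p$ carry the $p$ largest atoms of $z$, adding arbitrary points if necessary. Put
$$T(x)=\prod_{i=1}^pQ\big(x\,e_{-d}(y_i)\big)=1+\sum_{l=1}^{p^3}T_lx^l.$$
Then $|T|\le e^3$ on the circle, and so $|T_l|\le e^3$. We have
$$\hat z(k)+\sum_lT_l\,\hat z(k-ld)=\int T(e_d(t))\,e_{-k}(t)\,dz(t).$$
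The integrand vanishes at $y_1,\dots,y_p$. Each remaining atom has modulus at most $p^{-1/q}|z|_q$, so their total mass is at most $p^{1-1/q}|z|_q$. ∎

To prove (a), we take a sum of spikes that is almost invisible in $\mathcal H$. The formula returns almost zero for the sum and nearly reproduces each summand. This will contradict Lemma 6.1, which makes the formula additive up to a logarithmic error.

*Proof of Proposition 4.5(a).* Suppose that $\inf_m\Omega(2m)/\Omega(m)=0$. Fix an integer $p\ge2$, put $R=3p^3$, and let $0<\eta\le1/2$. Implied constants do not depend on $p$ or $\eta$.

*Step 1: a sharp cutoff.* Choose $m_0\ge R$ with $\Omega(2m_0)\le\eta^{2R}\Omega(m_0)$, and put $\Delta=\lfloor m_0/R\rfloor$. Since $m_0+2R\Delta\ge2m_0$, one of the numbers $m=m_0+i\Delta$, $0\le i<2R$, satisfies
$$\Omega(m+\Delta)\le\eta\,\Omega(m),\qquad R\Delta\le m\le4R\Delta.$$
Put $\sigma=\Delta w(m)$. Then $\Omega(m)\le\sigma+\Omega(m)/2$, and so $\Omega(m+\Delta)\le2\eta\sigma$.

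Let $k_0=m+2\Delta$, and let $[z]$ be the average of $|\hat z(k)|$ over the integers $k$ with $|k-k_0|\le\Delta/2$. There are at least $\Delta$ such integers. This is a continuous seminorm on $\mathcal H$, and $[z]\le|z|_q$.

Apply Lemma 7.1 with $d=3\Delta$. All frequencies $k-ld$ lie in $[0,m]$, so the Cauchy–Schwarz inequality gives
$$[z]\lesssim p^{1-1/q}|z|_q+p^3\sigma^{-1/2}\|z\|.\tag{7.2}$$

*Step 2: an almost invisible sum of spikes.* Let $M=2k_0$ and
$$\nu=\sum_{-k_0<i\le k_0}a_i\delta_{i/M},\qquad a_i=(-1)^iF_\Delta(i/M)/M.$$
Then $\hat\nu(k)=\sum_{j\text{ odd}}\varphi((k-jk_0)/\Delta)$. This lies in $[0,1]$ and vanishes for $|k|\le m+\Delta$. Consequently,
$$[\nu]=1,\qquad\|\nu\|^2\le4\eta\sigma.$$
Since $M/\Delta$ is comparable to $R$, (7.1) gives $|a_i|\lesssim\lambda_i:=R^{-1}(1+|i|/R)^{-4/q}$. These numbers satisfy
$$\sum_i\lambda_i^{q/2}\lesssim R,\qquad\sum_i\lambda_i\log(R^{2/q}/\lambda_i)\lesssim\log R.\tag{7.3}$$

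Define $H$ by $H^{2-q}\sigma\sqrt\eta=1$. Put $h_i=Ha_i\delta_{i/M}$ and $h_*=-H\nu$. Let $\iota$ range over the indices $i$ and $*$. Then $\sum_\iota h_\iota=0$, and for $l\ge0$,
$$K(2^lh_i)\lesssim(2^lH\lambda_i)^q,\qquad K(2^lh_*)\lesssim4^l\sqrt\eta\,H^q.\tag{7.4}$$

*Step 3: approximate additivity.* Let $\Lambda=\bigcup_\iota\mathcal A(h_\iota)$. By (6.3), (7.3), (7.4), and the subadditivity of $\sqrt N$, we have $N\lesssim R^2H^q$ on $Z(\Lambda)$.

Fix $n_0$. For $l\ge1$, let $z_{\iota,l}$ be the sum of $u_n(h_\iota)\beta_n$ over all $n\in\Lambda$ with $n\le n_0$ and $2^{-l}<|u_n(h_\iota)|\le2^{1-l}$. Then $2^{l-1}z_{\iota,l}$ lies in both $Z(\Lambda)$ and $Z(\mathcal A(2^lh_\iota))$. Hence
$$N(2^{l-1}z_{\iota,l})\lesssim\min\big(K(2^lh_\iota),R^2H^q\big).\tag{7.5}$$

Since $\sum_\iota u_n(h_\iota)=0$ for each $n$, the $n_0$-th partial sum of $\sum_\iota Sh_\iota$ equals $-\sum_\iota\sum_{l\ge1}z_{\iota,l}$. Put $z_{i,0}=Sh_i-h_i$ and $z_{*,0}=Sh_*$, so that $\sum_\iota Sh_\iota=H\nu+\sum_\iota z_{\iota,0}$. Letting $n_0\to\infty$ gives
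$$H=[H\nu]\le\sup_{n_0}\sum_\iota\sum_{l\ge0}[z_{\iota,l}].\tag{7.6}$$

By (6.1), (7.4), and (7.5), the following bounds hold for all $l\ge0$, uniformly in $n_0$:
$$|z_{i,l}|_q\lesssim H\min(\lambda_i,2^{-l}R^{2/q}),\qquad\|z_{i,l}\|\lesssim2^{-l/2}(H\lambda_i)^{q/2},$$
$$|z_{*,l}|_q\lesssim2^{-l}H\min(4^l\sqrt\eta,R^2)^{1/q}.$$
By (7.3), it follows that $\sum_{i,l}|z_{i,l}|_q\lesssim H\log R$ and $\sum_{i,l}\|z_{i,l}\|\lesssim RH^{q/2}$.

In (7.6), use (7.2) for the indices $i$ and $[z]\le|z|_q$ for the index $*$. Since $\sigma^{-1/2}H^{q/2}=H\eta^{1/4}$, we obtain
$$1\lesssim p^{1-1/q}\log R+p^3R\,\eta^{1/4}+\sum_{l\ge0}2^{-l}\min(4^l\sqrt\eta,R^2)^{1/q}.$$
Letting $\eta\to0$ leaves $1\lesssim p^{1-1/q}\log(3p^3)$. Since $q<1$, this fails for large $p$. ∎

### 7.2 Slow Decay

If $\Omega$ is nearly constant over many scales, a near-minimizer for a cosine of amplitude $T$ must use about $T$ spikes. The output then changes substantially at each of these scales. We show that Lemma 6.1 allows only a bounded number of such changes.

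*Proof of Proposition 4.5(b).* Suppose that for every integer $A\ge2$ there is $m$ with $\Omega(Am)>\Omega(m)/2$. Implied constants may now also depend on $D_0$, but not on $A$ or $m$.

Rescale $w$ and the system as in Section 2.1 so that $\Omega(m)=1$. This preserves (6.1) and (6.3). Let $k_0$ be the largest power of two with $\Omega(k_0)\ge2$. For large $A$ it exists and is at least $2$, because $\Omega(2)/\Omega(m)\ge\Omega(2)/(2\Omega(A))\to\infty$. We have
$$k_0<m,\qquad m\,w(k_0)\ge\Omega(k_0)-\Omega(m)\ge1,\qquad\Omega(k_0/2)\le2D_0^2.\tag{7.7}$$
Let $g=e_{k_0}+e_{-k_0}$.

*Step 1: an $L_1$-seminorm.* Summation by parts gives
$$\sum_{\rho\ge Am}\rho\big(w(\rho)-w(\rho+1)\big)\ge\Omega(Am)>1/2.$$
Hence there is a finitely supported probability vector $(p_\rho)_{\rho\ge Am}$ with $p_\rho\le2\rho(w(\rho)-w(\rho+1))$. On the pairs $(\rho,t)$, $t\in\mathbb T$, with the measure $p_\rho\,\rho\,dt$, define
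$$Ez(\rho,t)=\frac1\rho\sum_k\varphi(k/\rho)\hat z(k)e_k(t).$$
Parseval's identity and (7.1) give, respectively,
$$\|Ez\|_2^2\le2\|z\|^2,\qquad\|Ez\|_q^q\lesssim P_q(z).\tag{7.8}$$
In this proof, let $[z]=\|Ez\|_1$. This is a continuous seminorm on $\mathcal H$. Since $k_0\le\rho/2$ and $|x|\le x^2+|x|^q$,
$$|\hat z(k_0)|\le[z]\lesssim N(z).\tag{7.9}$$

*Step 2: an upper bound for signed expansions of $g$.* For a finitely supported sequence $\theta$ with $|\theta_n|\le1$, define the linear operator $U_\theta h=\sum_n\theta_nu_n(h)\beta_n$. Split the indices according to $2^{-l}<|u_n(h)|\le2^{1-l}$. Then (6.3) and (7.9) give
$$[U_\theta h]\lesssim\sum_{l\in\mathbb Z}2^{-l}K(2^lh).\tag{7.10}$$

Put $\nu_t=\Sigma_{2k_0}F_{k_0}(\cdot-t)$ and $h_t=\delta_t-\nu_t$. By (7.1), $P_q(h_t)\lesssim1$. The Fourier coefficients of $h_t$ have modulus at most $2$ and vanish for $|k|\le k_0/2$. Thus $\|h_t\|\lesssim1$ by (7.7). It follows that $K(2^lh_t)\lesssim\min(4^l,2^{lq})$. Since $q<1$, (7.10) gives $[U_\theta h_t]\lesssim1$.

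As a function of $t$, the measure $\nu_t$ is a trigonometric polynomial of degree less than $k_0$. Therefore $g=\int_0^1g(t)h_t\,dt$ in $\mathcal H$, and
$$[U_\theta g]\lesssim1\quad\text{uniformly in }\theta.\tag{7.11}$$

*Step 3: outputs at different amplitudes are far apart.* Let $T$ be an integer with $4m\le T\le Am$. We have $P_q(T\Sigma_Tg)\le2T$. By monotonicity of $w$,
$$\|g-\Sigma_Tg\|^2\le4\sum_{l\ge1}w(lT-k_0)\le\frac{8\,\Omega(m)}T=\frac8T.$$
Hence $K(Tg)\le10T$. By (6.1), the element $z_T=S(Tg)/T$ satisfies
$$\|z_T-g\|^2\lesssim1/T,\qquad P_q(z_T)\lesssim T^{1-q}.$$
Also $\|Eg\|_2^2\le2/(Am)\le2/T$. So (7.7) and (7.8) yield
$$\|Ez_T\|_2^2\lesssim1/T,\qquad\|Ez_T\|_q^q\lesssim T^{1-q},\qquad|\hat z_T(k_0)-1|^2\lesssim m/T.\tag{7.12}$$

Let $X_T=\{|Ez_T|>\varepsilon/T\}$. By (7.12), the integral of $|Ez_T|$ outside $X_T$ is $O(\varepsilon^{1-q})$. Fix $\varepsilon$ so that it is at most $1/8$. The measure of $X_T$ is then $O(T)$.

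Let $B\ge4$ be a large integer, and suppose that $Bm\le T\le Am/B$. By (7.9) and (7.12), $[z_T]\ge1/2$. By the Cauchy–Schwarz inequality, $\int_{X_T}|Ez_{BT}|\lesssim B^{-1/2}$, which is at most $1/8$ for large $B$. Therefore
$$[z_{BT}-z_T]\ge1/4.\tag{7.13}$$
The choice of $B$ does not depend on $A$ or $m$.

*Step 4: contradiction.* Given $J$, take $A\ge B^{J+1}$ large and put $T_j=B^jm$. The differences
$$d_j=z_{T_{j+1}}-z_{T_j}=\sum_{1/T_{j+1}<|u_n(g)|\le1/T_j}u_n(g)\beta_n,\qquad1\le j\le J,$$
involve disjoint sets of indices. Every sum $\sum_j\pm d_j$ is thus a limit of elements $U_\theta g$, and (7.11) applies to it. Khintchine's inequality and (7.13) give
$$1\gtrsim\mathbb E\Big\|\sum_j\pm Ed_j\Big\|_1\gtrsim\Big\|\Big(\sum_j|Ed_j|^2\Big)^{1/2}\Big\|_1\ge\frac1{\sqrt J}\sum_j[d_j]\ge\frac{\sqrt J}4.$$
This fails for large $J$. ∎

**Remark 7.2.** For Riesz bases, hard-shrinkage alone forces finite order. Let $0<q<1$, let $(\beta_n/\|\beta_n\|)$ be a Riesz basis of $\mathcal H$, and let $(u_n)$ be biorthogonal to $(\beta_n)$. Assume only (6.1). It suffices to derive (6.3).

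Applying (6.1) to $2^{-l}h$, $l\ge1$, gives
$$\sum_{2^{l-1}<|u_n(h)|\le2^l}\|\beta_n\|^2\lesssim2^{-lq}K(h).$$
Hence $\|\zeta\|^2\lesssim K(h)$ for $\zeta\in Z(\mathcal A(h))$. If the coefficients of $\zeta$ have the signs of the $u_n(h)$, then $\zeta=S(h+\zeta)-Sh$. Since $K(h+\zeta)\le2K(h)+2\|\zeta\|^2$, we get $P_q(\zeta)\lesssim K(h)$. Every element of $Z(\mathcal A(h))$ is a difference of two such elements, which proves (6.3).

## 8 Conclusion

For convolution on the circle with a monotone, nonvanishing spectrum, we have determined the range of closed formulas that work uniformly over the rules between soft- and hard-shrinkage. For $0<q<1$, they exist exactly for kernels of finite order. The best constant is then of order $1/(q\log(2/q))$, and no such formula exists at $q=0$.

Three questions remain open here. For $q=1$, we have proved that finite order is sufficient, but not that it is necessary. Our lower bounds do not exclude a redundant system that is tuned to a single rule. Finally, the sedimentation kernel in [9] is not a convolution, so it is not covered, although pure diffusive broadening on the circle is.
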